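# The worst-case quality of inclusionwise maximal solutions for noisy multi-group exponential knapsack instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hard 0–1 knapsack instances of Jooken, Leyman and De Causmaecker have $n$ items and capacity $c$. They consist of $g-1$ groups of $m$ items, whose weights decrease by a factor $b$ up to noise governed by parameters $\epsilon$ and $s$, and a last group of small items. The main theorem about these instances bounds the optimality gap of inclusionwise maximal solutions. For large $g$, neither this bound nor its later refinement gets below order $1/m$.

We determine the worst-case gap, assuming that $m\ge b$ and that each item, as well as the last group as a whole, fits in the knapsack. We give an explicit formula with additive error $O(bg\epsilon+sn/c)$. For rational $\epsilon$, we also compute the exact value with a number of arithmetic operations polynomial in $n$, $s$ and $\log c$.

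The answer depends on a divisibility condition. For $\epsilon=0$, $b^{g-1}\ge bm^2$ and $c\to\infty$, the gap tends to $(m/(b-1)-1)/(b^{g-1}-1)$ if $b-1$ divides $m$, as it always does in the benchmark case $b=2$. Otherwise its limit lies between $1/(2bm)$ and $b/m$. In the first case, for $b^{g-1}$ much larger than $m^2$ and $c\to\infty$, we find the exact value of $\epsilon$ at which the gap jumps from exponentially small to order $1/m$.

*Keywords:* Combinatorial optimization, 0–1 knapsack problem, Inclusionwise maximal solutions, Worst-case analysis

## 1. Introduction

Although the 0–1 knapsack problem is NP-hard, solvers such as ***Combo*** (Martello, Pisinger, & Toth, 1999) dispose of most published instances quickly. The noisy multi-group exponential (NMGE) instances of Jooken, Leyman, & De Causmaecker (2022) are a notable exception. Some of them also remained unsolved in the recent experiments of da Silva, de Queiroz, & Schouery (2026).

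The explanation proposed for this difficulty is that every solution to which no item can be added is almost optimal, so that bounds discard few candidates. Theorem 1 of Jooken et al. (2022) supports this with a lower bound on the ratio between the value of such a solution and the optimum. Jooken, Leyman, & De Causmaecker (2023) refined the bound. Both results are one-sided and leave open what the worst-case ratio really is.

We answer this question under three mild assumptions, listed in (3). Our contributions are the following:

1. We give an explicit formula for the worst-case ratio, together with an instance that attains it up to terms that depend on the noise (Theorem 1).
2. For small noise we obtain a closed form that holds for each individual instance (Theorem 2 and Corollary 1). When $b=2$, $g$ is large and the noise is small enough, the gap is about $m/2^{g-1}$, whereas the earlier bounds are of order $1/m$. We also find the noise level at which this exponential improvement ends.
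3. For rational $\epsilon$, we compute the worst-case ratio exactly with a number of operations polynomial in $n$, $s$ and $\log c$ (Theorem 3). The same method solves any given NMGE instance in $O(sn^5)$ arithmetic operations, whatever its capacity.

Section 2 defines the problem and Section 3 reviews earlier work. Section 4 recalls the generator, and Section 5 contains the theorems and their proofs. Numerical examples follow in Section 6, and open questions in Section 7.

## 2. Problem description

An instance $\omega$ has a capacity $c$ and $n$ items with weights $w_j$ and profits $p_j$, all positive integers. A solution is a set $X$ of items, with total weight $w(X)$ and value $p(X)$. It is *feasible* if $w(X)\le c$. The largest value of a feasible solution is $\mathrm{OPT}(\omega)$.

**Definition 1** (Jooken et al., 2022). A feasible solution $X$ is an *inclusionwise maximal solution* (IMS) if $w(X)+w_j>c$ for all $j\notin X$.

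We write
$$\rho(\omega)=\min\{p(X): X\text{ is an IMS of }\omega\}/\mathrm{OPT}(\omega)$$
and call $1-\rho(\omega)$ the *gap* of $\omega$.

## 3. Literature overview

The bound of Jooken et al. (2022), stated as (2) below, comes from identifying a group that no feasible solution contains entirely. The unused capacity of an IMS is then smaller than the weight of an item of that group.

The strongest bound of this kind that we know is due to Jooken et al. (2023, Theorem 2 and Corollary 1), and it applies to arbitrary instances. Pack the items from light to heavy, and let $w^*$ be the weight of the first one that does not fit. Every IMS weighs at least $c-w^*+1$. Its value is therefore at least the least profit of a fractional selection of that weight. Dividing by an upper bound on the optimum gives a lower bound on $\rho(\omega)$.

Finding the worst IMS of a given instance is the minimum-cost maximal knapsack packing problem. Furini, Ljubić, & Sinnl (2017) solve it in $O(nc)$ time. It has a fully polynomial approximation scheme when profits equal weights (Gourvès, Monnot, & Pagourtzis, 2013), but is hard to approximate in general (Ciccarelli, Furini, Pferschy, & Rener, 2026). These results do not give the value of the ratio on NMGE instances.

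We use several known ideas:

- Classifying maximal solutions by their lightest missing item appears in Furini et al. (2017) and Jooken et al. (2023).
- Exchanging several small items for one large item is standard for divisible sizes (Coffman, Garey, & Johnson, 1987; Verhaegh & Aarts, 1997).
- Splitting a weight into a multiple of $c/b^{g-1}$ and a noise term comes from the proof of Theorem 2 of Jooken et al. (2022).
- Our dynamic program keeps partial sums in a narrow window, in the spirit of Eisenbrand & Weismantel (2020).

## 4. Problem instance generator

The generator has parameters $n,c,g,f,\epsilon,s,b$, with integers $g,b\ge2$ and with $\epsilon\ge0$. Put
$$h=g-1,\qquad m=\Big\lfloor\frac{n-\lfloor nf\rfloor}{h}\Big\rfloor,\qquad q=n-hm,\qquad N=b^h .$$
Each of the groups $1,\dots,h$ contains $m$ *main* items. The weight and the profit of an item in group $i$ are integers between $a_i+1$ and $u_i=a_i+s$, where $a_i=\lfloor(b^{-i}+\epsilon)c\rfloor$. The last group contains $q$ *small* items, with weights and profits between $1$ and $s$.

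Let $\Omega=\Omega(n,c,g,f,\epsilon,s,b)$ be the set of all instances obtained in this way, and let $\rho(\Omega)=\min_{\omega\in\Omega}\rho(\omega)$.

In the *heavy* instance $\omega^+\in\Omega$, all weights and profits take their largest values. We denote its weights by $w^+$. In every $\omega\in\Omega$,
$$w(X)\le w^+(X),\qquad w^+(X)-(s-1)|X|\le p(X)\le w^+(X).\tag{1}$$

With $d=\min(h,\lfloor\log_b m\rfloor)$ and $\alpha=(a_h+1)/u_h$, Theorem 1 of Jooken et al. (2022) reads
$$\rho(\Omega)\ \ge\ \frac{\alpha\,(c-u_d-sq)}{sq+c/\alpha}.\tag{2}$$

**Throughout the paper we assume**
$$m\ge b,\qquad sq\le c,\qquad u_1\le c.\tag{3}$$
If one of the first two conditions fails, the right-hand side of (2) is negative. The third is the usual requirement that each item fits. Since $m\ge b$, no feasible solution contains all of group 1.

## 5. Theoretical properties

Table 1 collects the notation of this section.

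**Table 1.** Frequently used expressions.

| Expression | Description |
|---|---|
| $e=\epsilon c+s$ | Bound on the noise of one item |
| $\nu=bh\epsilon c+sn$ | Error term in Lemmas 5 and 6 |
| $S_j=m(b^j-1)/(b-1)$ | Noise-free weight of the last $j$ main groups, in units of $c/N$ |
| $U(y)$, $I(y)$ | Heavy weight and index of a vector $y$ of item counts |
| $F_k(A)$ | Largest heavy weight of a vector of length $k$ with index at most $A$ |
| $R_k$, $A_k$, $G_k$ | Capacity left for groups $1,\dots,k$, and the index and remainder of its greedy filling |
| $c-\Delta$, $\Gamma$ | Estimates of the worst IMS value and of the optimum |

### 5.1. Merging and splitting items

For $1\le k\le h$, let $Y_k=\{0,\dots,m\}^k$. A vector $y\in Y_k$ counts the items taken from groups $1,\dots,k$. Its *heavy weight* and its *index* are
$$U(y)=\sum_{i\le k}u_iy_i,\qquad I(y)=\sum_{i\le k}b^{k-i}y_i .$$
The index $I(X)$ of a solution is that of its count vector in $Y_h$. An item of group $i$ weighs more than $cb^{-i}$, so every feasible solution has $I(X)\le N-1$.

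We have $u_i-cb^{-i}\in(e-1,e]$ and $e\ge1$. Hence, for $y\neq0$,
$$cI(y)/b^k<U(y)\le cI(y)/b^k+e\textstyle\sum_i y_i.\tag{4}$$
Moreover, the integer $bu_{i+1}-u_i$ exceeds $b(e-1)-e\ge-1$ and is less than $be$. Thus
$$0\le bu_{i+1}-u_i<be.\tag{5}$$

A *merge* replaces $b$ items of group $i+1$ by one item of group $i$, and a *split* is the reverse operation. Both preserve the index. By (5), a merge lowers $U$ by an amount in $[0,be)$.

A *digit vector* is a vector with all entries below $b$. Each index below $b^k$ belongs to exactly one digit vector in $Y_k$. The first lemma shows that we can reach it in small steps.

**Lemma 1.** *Let $y\in Y_k$ with $I(y)<b^k$, and let $v$ be the digit vector with the same index. Then $U(v)\le U(y)$. If $U(v)\le T<U(y)$, there are $y',y''\in Y_k$ with $y'_k\le y_k$ and*
$$T-be<U(y'')\le T<U(y')<T+be .$$

**Proof.** If $y\ne v$, take the first $i$ with $y_i\ge b$. Then $i\ge2$, because $I(y)<b^k$. Also $y_{i-1}\le b-1<m$, so merging $b$ items of group $i$ gives another vector of $Y_k$. The number of items decreases, so repeating this step leads to $v$. Along the way, neither $U$ nor the last coordinate increases. Take for $y'$ and $y''$ the consecutive vectors between which $U$ first drops to $T$ or below. □

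We also need the heaviest vectors. For $0\le A<b^k$, define
$$F_k(A)=\max\{U(z):z\in Y_k,\ I(z)\le A\}.$$
For $0\le B<b^k$, define $\varphi_k(B)\in Y_k$ recursively. Its last entry $y_k$ is the largest integer that is at most $\min(m,B)$ and congruent to $B$ modulo $b$. Its other entries form $\varphi_{k-1}((B-y_k)/b)$.

**Lemma 2.** *Put $B_j=A-((A-S_j)\bmod b^j)$. Then $F_k(A)$ is the maximum of $U(\varphi_k(B_j))$ over those $j\in\{0,\dots,k-1\}$ with $B_j\ge0$. If $F_k(A)>0$, it is attained by a vector whose last entry is positive.*

**Proof.** Take a maximizer and split items for as long as this is possible within $Y_k$. The result $z$ is still a maximizer.

If $z_i\le m-b$ for some $i\ge2$, then $z_{i-1}=0$, since no split is possible. As $m\ge b$, repeating this argument gives $z_1=\dots=z_{i-1}=0$. So for each $i$, either $z_i>m-b$ or all earlier entries vanish. This forces $z=\varphi_k(I(z))$, and it forces $z_k\ge1$ unless $z=0$.

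Since $I(z)<b^k$, we have $z_1<m$. Let $k-j$ be the last position with an entry below $m$. Then $I(z)\equiv S_j\pmod{b^j}$. Also $I(z)+b^j>A$, since otherwise that entry could be increased. Hence $I(z)=B_j$. Conversely, each $\varphi_k(B_j)$ has index at most $A$. □

### 5.2. The worst-case ratio

Suppose that all items after group $k$ are packed in the heavy instance. The remaining capacity is
$$R_k=c-sq-m\sum_{i=k+1}^{h}u_i .$$
We call $k\in\{1,\dots,h\}$ *admissible* if $R_k\ge0$. By (3), $h$ is admissible.

For admissible $k$, fill $R_k$ greedily. Start from $r_0=R_k$ and, for $i=1,\dots,k$, put
$$v^k_i=\lfloor r_{i-1}/u_i\rfloor,\qquad r_i=r_{i-1}-v^k_iu_i .$$
Since $bu_1>c$ and $bu_i\ge u_{i-1}$, the vector $v^k$ is a digit vector. Let $A_k=I(v^k)$ and $G_k=r_k$. Then $0\le G_k<u_k$.

**Lemma 3.** *If $y\in Y_k$ and $U(y)\le R_k$, then $I(y)\le A_k$. If also $I(y)=A_k$, then $U(y)\ge R_k-G_k$.*

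**Proof.** By (4), $I(y)<b^k$. By Lemma 1, the digit vector $v$ with this index satisfies $U(v)\le U(y)\le R_k$. The greedy vector is the lexicographically largest vector of heavy weight at most $R_k$. On digit vectors, lexicographic order agrees with the order of the indices, so $I(y)\le A_k$. In case of equality, $v=v^k$ and $U(y)\ge U(v^k)=R_k-G_k$. □

The converse of the first statement can fail, because a vector with many light items carries more noise than the greedy vector. Whether it fails decides how bad an IMS can be.

**Definition 2.** An admissible $k$ *overflows* if $F_k(A_k)>R_k$. Put
$$\Delta_k=\begin{cases}u_k-1&\text{if $k$ overflows,}\\ G_k&\text{otherwise,}\end{cases}\qquad \Delta=\max_{k\text{ admissible}}\Delta_k,\qquad \Gamma=\min\{c,\ sq+F_h(N-1)\}.$$

By Lemma 2, $\Delta$ and $\Gamma$ can be computed from the $u_i$ in $O(g^3)$ arithmetic operations. The next two lemmas show that $c-\Delta$ is essentially the value of the worst IMS.

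**Lemma 4.** *Every IMS $X$ of every $\omega\in\Omega$ satisfies $p(X)\ge c-\Delta-sn$.*

**Proof.** We have $|X|\le n-1$. If $w^+(X)>c-s$, then (1) gives $p(X)\ge c-sn$. So suppose that $w^+(X)\le c-s$. By maximality, $X$ then contains all small items.

Let $k$ be the last main group that is not contained in $X$, and let $y\in Y_k$ count the items of $X$ in groups $1,\dots,k$. Then $c-w^+(X)=R_k-U(y)\ge0$, so $k$ is admissible. An item of group $k$ cannot be added, so
$$U(y)+u_k>R_k .$$
If $k$ overflows, this already gives $R_k-U(y)\le\Delta_k$.

Suppose that $k$ does not overflow. If $I(y)<A_k$, increasing $y_k$ by one would give a vector of $Y_k$ with index at most $A_k$ and heavy weight above $R_k$, a contradiction. By Lemma 3, therefore, $I(y)=A_k$ and $R_k-U(y)\le G_k=\Delta_k$.

In both cases $w^+(X)\ge c-\Delta$, and (1) finishes the proof. □

**Lemma 5.** *For each admissible $k$, the instance $\omega^+$ has an IMS of value $c-G_k$. It also has an IMS of value at most $c-\Delta+\nu$.*

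**Proof.** Let $y\in Y_k$ satisfy $y_k<m$ and $R_k-u_k<U(y)\le R_k$. Take the items counted by $y$, together with all items after group $k$. Every missing item weighs at least $u_k$, so this is an IMS of $\omega^+$. Its value is $c-R_k+U(y)$. The choice $y=v^k$ proves the first claim.

Since $bhe\le\nu$, it remains to find an IMS of value at most $c-u_k+bhe$ for each overflowing $k$. If $bhe>u_k$, any IMS will do. So let $bhe\le u_k$, and put $T=R_k-u_k$.

By Lemma 2 there is a $z\in Y_k$ with $z_k\ge1$, $I(z)\le A_k$ and $U(z)>R_k$. Lowering $z_k$ by one gives a vector $y$ with
$$y_k<m,\qquad I(y)\le A_k-1,\qquad U(y)>T.$$
Let $v$ be the digit vector of index $I(y)$. By (4), and since $cA_k/b^k\le U(v^k)\le R_k$,
$$U(v)+u_k\le \frac{c(A_k-1)}{b^k}+(b-1)he+\frac{c}{b^k}+e\le R_k+bhe .$$
If $U(v)>T$, put $y'=v$. Otherwise take $y'$ from Lemma 1. In both cases $y'_k<m$ and
$$T<U(y')\le T+bhe\le R_k.$$
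The corresponding IMS has value at most $c-u_k+bhe$. □

The last lemma deals with the denominator of the ratio.

**Lemma 6.** *Every $\omega\in\Omega$ satisfies $\mathrm{OPT}(\omega)\le\Gamma+sn$. Moreover, $\Gamma-\nu\le\mathrm{OPT}(\omega^+)\le\Gamma$, and $\mathrm{OPT}(\omega^+)=\Gamma$ if $\Gamma<c$.*

**Proof.** A feasible $X$ has $I(X)\le N-1$, so $p(X)\le w^+(X)\le sq+F_h(N-1)$. Also $p(X)\le c+sn$, and $p(X)\le c$ in $\omega^+$. This gives both upper bounds.

If $sq+F_h(N-1)\le c$, this value is attained in $\omega^+$. Otherwise $\Gamma=c$, and some $z\in Y_h$ has $I(z)\le N-1$ and $U(z)>R_h=c-sq$. Let $v$ be the digit vector with the same index as $z$.

If $U(v)\le R_h$, apply Lemma 1 with $T=R_h$. The vector $y''$, together with the small items, is feasible and has value above $c-be\ge c-\nu$.

If $U(v)>R_h$, then (4) gives $c-sq<c-c/N+(b-1)he$. Hence
$$G_h<u_h\le c/N+e<sq+bhe\le\nu ,$$
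where the last step uses $q+bh\le n$. Lemma 5 now supplies a feasible solution of value $c-G_h>c-\nu$. □

We can now prove the main theorem.

**Theorem 1.** *Assume (3), and put $\hat\rho=(c-\Delta)/\Gamma$.*

*(a) For every $\omega\in\Omega$ and every IMS $X$ of $\omega$,*
$$\frac{p(X)}{\mathrm{OPT}(\omega)}\ \ge\ \frac{c-\Delta-sn}{\Gamma+sn}\ \ge\ \hat\rho-\frac{4sn}{c}.$$

*(b) The heavy instance satisfies $\rho(\omega^+)\le\hat\rho+4(bh\epsilon+sn/c)$. If $\Gamma<c$ and $\Delta=\Delta_k$ for some $k$ that does not overflow, then $\rho(\omega^+)\le\hat\rho$.*

*In particular, $\rho(\Omega)=\hat\rho+O(bg\epsilon+sn/c)$.*

**Proof.** By (4), $F_h(N-1)>c(N-1)/N$, so $\Gamma\ge c/2$. We have $G_h\le\Delta<u_1\le c$, so Lemmas 5 and 6 give $0\le c-\Delta\le c-G_h\le\Gamma$.

(a) The first inequality follows from Lemmas 4 and 6. The second follows from
$$\hat\rho-\frac{c-\Delta-sn}{\Gamma+sn}=\frac{sn\,(c-\Delta+\Gamma)}{\Gamma(\Gamma+sn)}\le\frac{2sn}{\Gamma}.$$

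(b) Let $X$ be the second IMS of Lemma 5, and let $P=\mathrm{OPT}(\omega^+)$. Since $p(X)\le P\le\Gamma$,
$$\frac{p(X)}{P}\le\frac{p(X)+\Gamma-P}{\Gamma}\le\frac{c-\Delta+2\nu}{\Gamma}\le\hat\rho+\frac{4\nu}{c}.$$
Under the additional hypotheses, $P=\Gamma$ and $\omega^+$ has an IMS of value $c-G_k=c-\Delta$. □

To compare with earlier work, let $\kappa$ be the smallest admissible index. Since $mu_d>c$, we have $\kappa\ge d$, and so
$$\Delta\le u_\kappa-1<u_d.$$
Bound (2) allows an unused capacity of $u_d$. On $\omega^+$, the bound of Jooken et al. (2023) allows $u_\kappa-1$. Theorem 1 replaces both by $\Delta$, and part (b) shows that only the noise terms can be improved further.

*Expected relationships between the parameters.* The generator is meant to be used with $\epsilon$ close to $0$ and $c$ much larger than $sn$. The error in Theorem 1 is negligible compared with $1/m$ when $\epsilon\ll1/(bgm)$ and $c\gg snm$. For larger $\epsilon$, part (a) remains valid but part (b) says little. Section 5.4 covers that range as well.

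### 5.3. A closed form and a noise threshold

Let $t$ be the largest integer with $S_t<N$. Since $m\ge b$, we have $0\le t\le h-1$. Define integers $A$, $J$ and $L$ by
$$N-S_t=Ab^t+J,\qquad 1\le J\le b^t,\qquad L=mt+A .$$
Then $L\ge1$. From $S_{t+1}=S_t+mb^t\ge N$ we obtain
$$A<m,\qquad b^t>\frac{(b-1)N}{bm}.\tag{6}$$
The numbers $J$ and $L$ depend only on $m$, $g$ and $b$. Put
$$\xi=L\epsilon+\frac{sn}{c},\qquad \theta=\frac{b-1}{b^2m}.$$

**Theorem 2.** *Assume (3). The following statements hold for every $\omega\in\Omega$.*

*(a) If $\xi\le J/N$, then $1-\rho(\omega)\le J/N+sn/c$.*

*(b) If $\xi\le1/N$, then $\displaystyle\Big|1-\rho(\omega)-\frac{J-1}{N-1}\Big|\le2\xi$.*

*(c) If $L\epsilon\ge J/N$, then $1-\rho(\omega)\ge\theta-(L+1)\epsilon-2sn/c$.*

**Proof.** Any $L+1$ main items have index at least $S_t+(A+1)b^t\ge N$. So a set $X$ with $I(X)\le N-1$ has at most $L$ main items, and
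$$cI(X)/N\ \le\ w(X),\,p(X)\ \le\ cI(X)/N+c\xi.\tag{7}$$
Let $X^\circ$ consist of the small items, the last $t$ main groups, and $A$ items of group $h-t$. It has $L$ main items and index $N-J$.

(a) By (7), every set of index at most $N-J$ is feasible. Suppose that an IMS $X$ has $I(X)<N-J$. Then $X$ contains all small items. Let $h-j$ be the last main group that is not contained in $X$. Since $S_j\le I(X)<N$, we have $j\le t$, and therefore
$$I(X)\equiv S_j\equiv S_t\equiv N-J\pmod{b^j}.$$
It follows that $I(X)+b^j\le N-J$. So an item of group $h-j$ can be added to $X$, a contradiction.

Every IMS thus has value at least $c(N-J)/N$. Dividing by $\mathrm{OPT}(\omega)\le c+sn$ proves (a).

(b) The set $X^\circ$ is feasible. Adding any missing item raises its index by at least $b^t\ge J$, so it is an IMS. Put $x=(N-J)/N$ and $y=(N-1)/N$. By (7) and the proof of (a), the least value of an IMS lies in $[cx,c(x+\xi)]$.

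The digit vector of index $N-1$ is feasible by (7), so the optimum lies in $[cy,c(y+\xi)]$. Since $x\le y$ and $y\ge1/2$, we get $|\rho(\omega)-x/y|\le\xi/y\le2\xi$.

(c) We may assume that the claimed lower bound is positive. In particular, $\xi<\theta$.

Let $k\le h-t+1$ be the first main group that meets $X^\circ$. Obtain $X'$ by removing one item of that group from $X^\circ$. By (6), $b^{-k}>\theta$. Hence (7) gives
$$w(X'),\,p(X')\ \le\ c\,(1-1/N-\theta+\xi)<c .$$
Every item missing from $X'$ lies in one of the groups $1,\dots,k$. Adding it gives a set with $L$ main items and index at least $N-J$. Such a set weighs more than $c(N-J)/N+L\epsilon c\ge c$. So $X'$ is an IMS.

The solution of heavy weight $c-G_h$ from Lemma 5 is feasible in $\omega$ and has at most $n-1$ items. By (1) and $G_h<c/N+e$,
$$\mathrm{OPT}(\omega)\ge P_0:=c(1-1/N-\epsilon)-sn .$$
Now $P_0-p(X')\ge c(\theta-\xi-\epsilon-sn/c)>0$ and $P_0\le c$. Therefore
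$$1-\rho(\omega)\ge\frac{P_0-p(X')}{P_0}\ge\theta-(L+1)\epsilon-\frac{2sn}{c}.\qquad\square$$

It remains to evaluate $J$.

**Corollary 1.** *Assume (3) and $N\ge bm^2$. Let $c\to\infty$ with the other parameters fixed. The following statements hold uniformly over $\omega\in\Omega$.*

*(a) If $\epsilon=0$ and $b-1$ divides $m$, the gap tends to*
$$\frac{m/(b-1)-1}{b^{g-1}-1}.$$

*(b) If $\epsilon=0$ and $b-1$ does not divide $m$, the gap tends to a limit between $1/(2bm)$ and $b/m$.*

*(c) Let $b-1$ divide $m$, and put $\epsilon^*=m/((b-1)NL)$. For $\epsilon<\epsilon^*$, the gap is at most $m/((b-1)N)+o(1)$. For $\epsilon^*\le\epsilon\le\theta/(2L+2)$, it is at least $\theta/2-o(1)$.*

**Proof.** Let $b^j$ be the least power of $b$ that is at least $m$. Then $S_j<mb^j<bm^2\le N$. Hence $t\ge j$ and $b^t\ge m$.

Write $m=(b-1)\mu+r$ with $0\le r<b-1$. By definition, $J$ is the representative in $[1,b^t]$ of
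$$-S_t\equiv\frac{m-rb^t}{b-1}\pmod{b^t}.$$
If $r=0$, then $J=\mu$. Theorem 2 now gives (a) and (c).

If $r\ge1$, then $m\le rb^t$, and so
$$J=\frac{(b-1-r)b^t+m}{b-1}.$$
By (6), $J>b^t/(b-1)>N/(bm)$. Since $mb^{t-1}\le S_t<N$, we also have $J\le b^t<bN/m$. Thus
$$\frac1{2bm}\le\frac1{bm}-\frac1{bm^2}<\frac{J-1}{N-1}<\frac bm ,$$
and (b) follows from Theorem 2(b). □

The second interval in (c) is nonempty when $N\ge16m^2$. The ratio between the two bounds in (c) is at least $N/(8m^2)$, which grows exponentially with $g$ for fixed $m$.

The earlier bounds cannot detect this behaviour. For $\epsilon=0$ and $c\to\infty$, bound (2) limits the gap to $b^{-d}\ge1/m$. In the bound of Jooken et al. (2023), the first item that does not fit lies in group $h-t$. Even with the true optimum as denominator, their bound on the gap therefore tends to
$$\frac{b^t-1}{N-1},\qquad\text{whereas the true gap tends to}\qquad\frac{J-1}{N-1}.$$
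For $b=2$ and $N\ge2m^2$, the first quantity is at least $1/(4m)$ by (6), and the second equals $(m-1)/(2^{g-1}-1)$.

### 5.4. Exact computation

The error terms above can be removed at the price of a dynamic program. We take $\epsilon$ to be rational and regard the parameters as part of the input.

List the items group by group. Fix an integer $\ell$ and an interval $[W_-,W_+]$. We search for solutions with exactly $\ell$ main items and with weight in this interval.

Consider a partial solution on the first $j$ items that has $\ell'\le\ell$ main items and weight $W$. Let $i$ be the group of item $j$, with $i=1$ if $j=0$ and $i=h$ if the item is small. All undecided main items lie in groups $i,\dots,h$. So every completion with $\ell$ main items has its weight in
$$W+\epsilon c(\ell-\ell')+[0,D],\qquad\text{where } D=ncb^{-i}+sn .\tag{8}$$
We call the partial solution *safe* if (8) is contained in $[W_-,W_+]$, *dead* if the two intervals are disjoint, and *open* otherwise.

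**Lemma 7.** *For fixed $j$ and $\ell'$, the open partial solutions have only $O(sn^2)$ different weights, even when all instances of $\Omega$ are considered together.*

**Proof.** For an open partial solution, (8) contains $W_-$ or $W_+$. So $W$ lies in one of two fixed intervals of length $D$. If $cb^{-i}\le sn$, each of them contains $O(sn^2)$ integers.

Suppose that $cb^{-i}>sn$. The selected main items lie in groups $1,\dots,i$, so
$$W\in cb^{-i}\mathbb Z+\epsilon c\ell'+[0,sn].$$
Since $D+sn<(n+2)cb^{-i}$, an interval of length $D$ meets at most $n+3$ of these translates of $[0,sn]$. Each translate contains at most $sn+1$ integers. □

**Theorem 3.** *Assume (3), and let $\epsilon$ be rational. For a given $\omega\in\Omega$, one can compute $\mathrm{OPT}(\omega)$ in $O(sn^5)$ and $\rho(\omega)$ in $O(sn^6)$ arithmetic operations. The exact value of $\rho(\Omega)$ can be computed with a number of arithmetic operations polynomial in $n$, $s$ and $\log c$.*

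**Proof.** Process the items in order and discard dead partial solutions. An open partial solution has state $(j,\ell',W)$. Once a partial solution is safe, it and its extensions have states of the form $(j,\ell',\text{safe})$. At the end, accept if $\ell'=\ell$ and the state is safe or has $W\in[W_-,W_+]$.

Partial solutions with the same state have the same accepted completions. Any objective that is a sum of item contributions can therefore be optimized by keeping one best value per state. Restrictions on individual items only remove transitions.

By Lemma 7 there are $O(sn^4)$ states. For a given instance, each has at most two transitions, and these can be processed by merging lists sorted by $W$. Using the interval $[0,c]$ and trying all $\ell$ gives $\mathrm{OPT}(\omega)$ in $O(sn^5)$ operations.

A set $X$ is an IMS if and only if, for some item weight $u$, all items outside $X$ weigh at least $u$ and $c-u+1\le w(X)\le c$. Trying all $u$ and minimizing the profit gives $\rho(\omega)$ in $O(sn^6)$ operations.

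For rational $\lambda\in[0,1]$, we have $\rho(\Omega)<\lambda$ if and only if some $\omega\in\Omega$ has an IMS $X$ and a feasible solution $X^*$ with
$$p(X)-\lambda p(X^*)<0 .$$
To test this, fix $u$, for which there are at most $gs$ possibilities, and fix the numbers of main items in $X$ and $X^*$. Run the program on pairs of states. A transition now chooses the weight and the profit of the next item, as well as its membership of $X$ and of $X^*$. The objective is again a sum of item contributions. By Lemma 7, the test takes a number of operations polynomial in $n$ and $s$.

Finally, $\rho(\Omega)$ is a fraction in $[0,1]$ with denominator at most $c+sn$. Two such fractions differ by at least $(c+sn)^{-2}$. So $O(\log(c+sn))$ bisection steps isolate $\rho(\Omega)$, and a continued fraction expansion recovers it. □

In particular, NMGE instances in which $s$ is polynomially bounded in $n$ can be solved in polynomial time. We make no claim of practical speed: at the sizes of the published benchmark, $sn^5$ exceeds $nc$.

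## 6. Numerical examples

Table 2 evaluates the bounds for three parameter sets. The first is the example of Jooken et al. (2022), and the second belongs to their benchmark. The entries come from the formulas above, not from solver runs. The bound of Jooken et al. (2023) is evaluated on $\omega^+$ with the true optimum as denominator.

**Table 2.** Earlier upper bounds on the gap, and the worst-case gap $1-\rho(\Omega)$.

| $(n,c,g,f,\epsilon,s,b)$ | Jooken et al. (2022) | Jooken et al. (2023) | Worst-case gap |
|---|---|---|---|
| $(1000,10^{10},11,0.1,10^{-5},300,2)$ | 1.603% | 0.782% | 0.703% to 0.710% |
| $(400,10^{10},14,0.3,0,100,2)$ | 6.27% | 3.11% | 0.243% to 0.245% |
| $(1000,10^{17},31,0.1,0,300,2)$ | 6.25% | 3.12% | about $2.70\times10^{-6}$% |

In the first row, $m=90$ and the admissible indices are $7,\dots,10$. We find
$$R_7=3\,820\,545\,250,\qquad A_7=48,\qquad G_7=70\,344\,650.$$
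Since $F_7(48)=48u_7\le R_7$, the index 7 does not overflow. As $G_7>u_8$, we have $\Delta=G_7$. Also $\Gamma=c$, so Theorem 1(a) gives the upper estimate of the gap.

For the lower estimate, $\omega^+$ has an IMS of value $c-G_7$. It also has a feasible solution of value $c-6525$, consisting of the small items and the counts $(1,1,1,0,0,2,0,0,3,89)$.

The other two rows follow from Theorem 2(b), with $J=21$ and $J=30$ respectively. The third row also illustrates the threshold, with $L=752$. At $\epsilon=3.7\times10^{-11}$, every instance has gap at most $2.8\times10^{-8}$. At $\epsilon=3.8\times10^{-11}$, every instance has gap at least $8.3\times10^{-3}$.

## 7. Conclusions and further work

Under assumptions (3), we determined the worst-case ratio of inclusionwise maximal solutions on NMGE instances. Theorem 1 gives it explicitly up to noise terms, and Theorem 3 computes it exactly for rational $\epsilon$. For $b=2$, large $g$ and sufficiently small noise, these solutions are exponentially closer to optimal than was known. The improvement depends on the divisibility of $m$ by $b-1$ and ends at an explicit value of $\epsilon$.

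Three questions remain open. We have no closed form with small relative error when $\epsilon$ is of order $1/(bgm)$ or larger. We do not know whether the threshold of Corollary 1 affects the running times of existing solvers. Finally, it would be useful to know whether the state reduction of Lemma 7, combined with dominance and bounding, leads to a practical solver for the benchmark.
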